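# Opportunistic Access with Sensing Errors up to One in Ten: Indexability and Index Policy for Every Gilbert–Elliott Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a user who senses a subset of independent two-state Markov channels through a noisy sensor. Suppose that the false-alarm and miss probabilities are both at most 1/10. We prove that the associated restless bandit is then indexable, with an optimal single-arm threshold policy, for every transition matrix and every discount factor below one. The signal alphabet is arbitrary, and reports may also be erased with any probability below one. Whittle's index is strictly increasing in the belief and is given by a geometrically convergent series. The error bound is needed only for negatively correlated channels, and an example shows that it cannot simply be dropped.

**Index Terms**—Opportunistic access, imperfect sensing, restless multi-armed bandit, Whittle's index policy, indexability.

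## I. INTRODUCTION

A user shares N independent Gilbert–Elliott channels, each of which is good (1) or bad (0) in a given slot. The user senses and accesses M of them per slot in order to maximize its discounted reward. In a cognitive radio, sensing yields a noisy measurement, so the state of a channel need never become known.

### A. Restless Multi-armed Bandit Problem

Choosing the channels is a restless bandit problem. Whittle's index policy [1] treats the arms separately, but it is defined only when they are indexable. For perfect sensing, Liu and Zhao [2], [3] proved threshold optimality and indexability for all transition probabilities and discount factors, and found the index in closed form. Le Ny, Dahleh and Feron [4] studied an equivalent model.

The results known to us for noisy sensing restrict the channel memory ρ = p₁₁ − p₀₁ or the discount factor β.

- For binary signals, Meshram, Manjunath and Gopalan [5] prove threshold optimality when −1/3 ≤ ρ ≤ 1/5, and indexability when also β < 1/3. They conjecture that threshold optimality always holds.
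- Kaza *et al.* [6] conjecture indexability for every β in a related model.
- Liu, Weber and Zhang [7] treat one-sided acknowledgement feedback with error probability ε. Their threshold conditions are βρ ≤ 1/(3−ε) for ρ > 0 and β|ρ| ≤ 1/(5−2ε) for ρ < 0.

Niño-Mora gives a general verification theorem [8], whose hypotheses must be checked for each model, and a recent survey [9].

### B. Contribution

**Indexability for every channel.** We extend the threshold and indexability theorems of [2] to sensors with two-sided errors of up to 1/10, with no restriction on ρ or on β < 1. This is the detection requirement of IEEE 802.22 [10]. The main new step is an estimate for negatively correlated channels that is uniform as ρ → −1 and β → 1.

**Whittle's index as a series.** Under the same hypothesis we obtain the exact index with a truncation bound. For identical channels, the index policy is therefore myopic.

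**Need for an error bound.** A sufficiently poor sensor makes a negatively correlated channel non-indexable. We do not claim that 1/10 is the largest admissible constant.

The proofs use Blackwell's comparison of experiments [11] and Birkhoff's contraction of log-odds [12]. The stopped runs in Section III-C are in the spirit of Gittins [13]. The example in Section IV reduces to Feldman's bandit [14] with an option to stop.

## II. PROBLEM FORMULATION

### A. Restless Multi-armed Bandit Formulation

Consider one channel with transition probabilities p_ij, and let x be the conditional probability that it is good. Sensing earns expected reward Bx. We take B = 1, since rescaling and shifting the subsidy below covers any increasing affine reward.

Sensing also produces a signal Y, which includes all feedback received in the slot. Signals are conditionally independent given the states. In state j, Y has law P_j with density f_j on an arbitrary space. The posterior is

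$$x'=\frac{xf_1(Y)}{xf_1(Y)+(1-x)f_0(Y)} .$$

Write Kf(x) = 𝔼f(x′). The operator K fixes affine functions and preserves convexity. The next belief is Tx′ if the channel is sensed and Tx otherwise, where

$$Tx=p_{01}+\rho x .$$

Let r = β|ρ| < 1, and let ω_o be the fixed point of T (take ω_o = 0 if ρ = 1).

**Definition 1.** A sensor is *accurate* if the following holds for some q ∈ (0,1]. Its output is erased with probability 1−q, independently of the state. Some test of the unerased output, possibly randomized, has both error probabilities at most 1/10.

The user observes the full output, not only the result of this test.

### B. Value Function

Pay a subsidy m in each slot in which the arm is passive. The value function is the unique bounded solution of

$$V_m(x)=\max\{m+\beta V_m(Tx),\ x+\beta K(V_m\circ T)(x)\}.\tag{1}$$

Let D_m(x) be the second entry of the maximum minus the first.

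### C. Myopic Policy

The myopic policy senses the M channels with the largest expected immediate rewards.

### D. Whittle's Index Policy

**Definition 2.** An arm is *indexable* if its passive set {x : D_m(x) ≤ 0} increases from ∅ to [0,1] as m increases. Its *Whittle index* is W(x) = inf{m : D_m(x) ≤ 0}.

**Definition 3.** *Whittle's index policy* senses the M channels with the largest indices.

## III. INDEXABILITY AND WHITTLE'S INDEX POLICY

Theorems 1–3 assume 0 ≤ β < 1 and the following condition.

**(C)** The sensor is accurate, or p₁₁ ≥ p₀₁.

In particular, an accurate sensor satisfies (C) on every channel.

**Theorem 1.** Under (C), for every m there is a real ω\*(m) such that D_m(x) < 0 for x < ω\*(m) and D_m(x) > 0 for x > ω\*(m).

**Theorem 2.** Under (C), the arm is indexable. Its index W is a continuous, strictly increasing bijection of [0,1].

To state the index, define a kernel L on (0,1) by

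$$L(x,(u,1))=(1-u)P_1(x'>u)+uP_0(x'>u).$$

For z ∈ (0,1), define an auxiliary chain as follows. If X_t ≤ z, then X_{t+1} = TX_t. Otherwise X_{t+1} = TX̃, where X̃ has law L(X_t,·).

**Theorem 3.** Assume (C). If ρ = 0, then W(z) = z. Otherwise, for 0 < z < 1,

$$W(z)=z+\sum_{t\ge0}(\beta\rho)^{t+1}\int_0^1\Pr(X_t>z\mid X_0=Tu)\,\big[\Pr(z'>u)-\mathbf 1_{\{u<z\}}\big]\,du,\tag{2}$$

where z′ is the posterior from prior z. Keeping the first n terms gives an error of at most r^{n+1}/(2(1−r)).

**Corollary 1.** For identical channels and sensors satisfying (C), Whittle's index policy is the myopic policy.

The corollary follows from the strict monotonicity of W. The theorems are immediate when ρ = 0, since then D_m(x) = x − m. Assume ρ ≠ 0 from now on.

### A. A Candidate for the Slope of the Value Function

Put θ(x) = log(x/(1−x)).

**Lemma 1.**

(a) L is a Markov kernel. There is a coupling of X ∼ L(x,·) and X̂ ∼ L(v,·) with θ(X̂) − θ(X) ≤ (θ(v) − θ(x))⁺. In particular, L preserves monotonicity.

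(b) If g is bounded and Borel and f(x) = ∫₀ˣ g, then Kf(x) = ∫₀ˣ Lg. In particular, L respects equality almost everywhere.

(c) |θ(Tx) − θ(Tv)| ≤ |θ(x) − θ(v)|.

*Proof.* (a) We have θ(x′) = θ(x) + log(f₁/f₀), and the last term is stochastically larger under P₁ than under P₀. Hence L(x,(u,1)) is nondecreasing in x, and it decreases from 1 to 0 in u. Raising θ(x) and θ(u) by the same amount leaves both probabilities in its definition unchanged and moves weight to the smaller one. The quantile coupling therefore has the stated property.

(b) For g = 1_{(u,1)},

$$Kf(x)=\int\big(x(1-u)f_1-(1-x)uf_0\big)^+ ,$$

whose left derivative is L(x,(u,1)). The monotone class theorem gives the general case.

(c) Expanding the product gives Tx(1−Tx) ≥ (p₀₁p₁₀ + p₀₀p₁₁)x(1−x) ≥ |ρ|x(1−x). This bounds the derivative of T in log-odds by one. ∎

Fix z ∈ (0,1). On bounded Borel functions on (0,1), consider

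$$H=\beta\rho\,h\circ T,\qquad h(x)=\begin{cases}H(x),&x\le z,\\ \max\{H(x),\,1+LH(x)\},&x>z.\end{cases}\tag{3}$$

The map on h defined by (3) is an r-contraction in the supremum norm. It preserves nondecreasing functions for either sign of ρ. So it has a unique fixed point h. Both h and H are nondecreasing, h ≥ H, and |h| ≤ 1/(1−r). Define

$$E=1+LH-H,\qquad U(x)=\int_0^xH,\qquad m(z)=z+KU(z)-U(z).$$

By Lemma 1(b),

$$D(x):=x-m(z)+KU(x)-U(x)=\int_z^xE .$$

Also D(1) = 1 − m(z). Convexity of U gives m(z) ≥ z, so D(0) < 0.

**Proposition 1.** Under (C), E > 0 almost everywhere on (z,1), and D < 0 on [0,z).

We prove this separately for the two signs of ρ.

### B. Negatively Correlated Channels

Let ρ < 0 and let the sensor be accurate. Put

$$\eta=\operatorname*{ess\,inf}_{0<x<\omega_o}E(x).$$

**Lemma 2.** We have h ≥ 0 on [ω_o,1). If η ≥ 0, then E ≥ 0 almost everywhere on (0,1). If η > 0, then E > 0 almost everywhere.

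*Proof.* The inequality h(ω_o) ≥ H(ω_o) = −rh(ω_o) gives the first claim. For y > ω_o we have T²y ≤ y, so

$$H(y)=-rh(Ty)\le -rH(Ty)=r^2h(T^2y)\le r^2h(y).$$

If h(y) > 0, then h(y) > H(y). By (3), E(y) = h(y) − H(y) > 0.

If h(y) = 0, then h vanishes on [ω_o,y], so H(x) = 0 for x just below ω_o. Since H(y) ≤ 0, for almost every such x we have E(y) ≥ 1 + LH(x) = E(x) ≥ η. ∎

The next lemma is the central estimate.

**Lemma 3.** If η ≥ 0, then η ≥ 1/64.

*Proof.* Write m = m(z). By Lemma 2, D is nondecreasing, so D ≤ 1−m. Moreover V = U + D⁺ has derivative h almost everywhere and is therefore convex. We obtain

$$KU-U=D+m-x\le1-x,\qquad KV-V\le m-x+KD^+\le1-x.\tag{4}$$

Let K_∗ be the posterior operator of the unerased output, so that K − I = q(K_∗ − I). Let K_b be the posterior operator of the binary symmetric sensor with error 1/10. That sensor can be simulated from the unerased output by further randomizing the test in Definition 1. Jensen's inequality thus gives K_b f ≤ K_∗f for convex f.

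Introduce

$$\nu=q\,dH,\qquad G(x,u)=\min\{x(1-u),(1-x)u\},$$

$$\Delta(x)=\int G(x,u)\,\nu(du),\qquad R=K_*\Delta .$$

Here Δ is the chord of qU on [0,1] minus qU. Both Δ and R are concave, nonnegative and zero at the endpoints, and R ≤ K_bΔ. Since KU − U = Δ − R, we have almost everywhere

$$E=1+\Delta'-R',\qquad qH+E=\sigma-R',\tag{5}$$

where σ = 1 + q(U(1) − U(0)).

*Step 1: Δ − K_bΔ ≤ min{x, 1−x}.*

The left side equals q(K_bU − U), so the bound 1−x follows from (4).

For the other bound, let f be convex and Lipschitz. Direct evaluation on the functions (·−u)⁺ gives

$$K_bf(x)-f(x)=\int G(x,u)\,\chi\big(|\theta(x)-\theta(u)|\big)\,f''(du),\qquad\chi(t)=\frac{(9-e^t)^+}{10}.\tag{6}$$

Put y = Tx and v = Tu. We claim that

$$rG(x,u)\le\frac{x}{1-y}\,G(y,v).$$

For u ≥ x, this reduces to r(1−u) ≤ v, which holds because r ≤ p₀₁. For u ≤ x, it follows from r(1−x) ≤ y and

$$\frac ux\le\frac{p_{00}+|\rho|u}{p_{00}+|\rho|x}=\frac{1-v}{1-y}.$$

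Now U″(A) = rV″(TA) for Borel sets A, and χ is nonincreasing. Thus (6), Lemma 1(c) and (4) give

$$q(K_bU-U)(x)\le\frac{x}{1-y}\,q(K_bV-V)(y)\le\frac{x}{1-y}(KV-V)(y)\le x .$$

*Step 2: R ≤ 9/32.*

Let ψ(x) = min{x, 1−x}. Each K_bⁿψ is concave and symmetric, so it is largest at 1/2. There it equals Pr(S_n < 0) + Pr(S_n = 0)/2, where S is the ±1 walk from 0 with upward probability 9/10. For j ≥ 0, this walk visits −j an expected (5/4)9^{−j} times. Hence

$$\sum_{n\ge0}K_b^n\psi(1/2)=\frac54\Big(\frac12+\frac18\Big)=\frac{25}{32}.$$

Since Δ is at most a multiple of ψ, we have K_bⁿΔ → 0. Iterating Step 1 yields

$$R\le K_b\Delta\le\sum_{n\ge1}K_b^n\psi\le\frac{25}{32}-\frac12=\frac9{32}.$$

For the remaining steps, fix x ∈ (0,ω_o) at which ν has no atom, (5) holds, and E(x) ≥ 0. Almost every x qualifies. Set

$$a=\int_{(0,x)}u\,\nu(du),\qquad b=\int_{(x,1)}(1-u)\,\nu(du),$$

so that Δ′(x) = b − a.

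*Step 3: E(x) ≥ 19/32 − a.*

Split ν at x, and write Δ = Δ₋ + Δ₊ and R = R₋ + R₊ for the resulting left and right parts. Concavity gives R₊′(x) ≤ R₊(x)/x ≤ Δ₊(x)/x = b. Here derivatives may be taken from the right.

For j ∈ ℤ, let x_j have 9^j times the odds of x. Put Z_j = Δ₋(x_j)/x_j, a bounded sequence. The integrand in (6) is nonnegative, so Step 1 also applies to Δ₋. It gives

$$Z_j\le1+\tfrac9{10}Z_{j+1}+\tfrac1{10}Z_{j-1}.$$

The differences δ_j = Z_j − Z_{j+1} therefore satisfy 9δ_j ≤ 10 + δ_{j−1}. Taking suprema, δ_j ≤ 5/4.

For u ≥ x we have Δ₋(u) = a(1−u). So Z₁ = Z₀/9, and δ₀ ≤ 5/4 gives Z₀ ≤ 45/32. Consequently

$$R_-'(x)\le\frac{K_b\Delta_-(x)}x=\frac9{10}Z_1+\frac1{10}Z_{-1}=\frac{Z_0}5+\frac{\delta_{-1}}{10}\le\frac{13}{32}.$$

Substituting these bounds into (5) proves Step 3.

*Step 4: a ≤ E(x) + 9/16.*

Let y = Tx, so that ω_o < y < p₀₁. Changing variables and using the monotonicity of h,

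$$a=q\int_0^x\big(H(x)-H(u)\big)du=q\beta\int_y^{p_{01}}\big(h(v)-h(y)\big)dv\le\frac{p_{01}-y}{1-y}\int_y^1q\big(h(v)-h(y)\big)dv .$$

For almost every v, (3), (5) and E ≥ 0 give

$$qh(v)\le qH(v)+E(v)=\sigma-R'(v).$$

By Lemma 2,

$$qh(y)\ge0\ge qH(x)=\sigma-R'(x)-E(x).$$

The last integrand is thus at most E(x) + R′(x) − R′(v). Use R′(x) ≤ R(x)/x, R(1) = 0 and p₀₁ − y ≤ min{x, 1−y}. Then Step 2 gives

$$a\le xE(x)+R(x)+R(y)\le E(x)+\tfrac9{16}.$$

Steps 3 and 4 together give 2E(x) ≥ 1/32. ∎

*Proof of Proposition 1 for ρ < 0.* Keep z, the channel and the sensor fixed, and raise the discount factor from 0 to β. The contractions (3) have a common modulus r and depend continuously on the discount factor. So h varies continuously in the supremum norm, and η varies continuously too.

Initially η = 1. By Lemma 3, η never lies in [0,1/64). Hence η ≥ 1/64 at β. Lemma 2 gives E > 0 almost everywhere, and the proposition follows. ∎

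### C. Positively Correlated Channels

Let ρ > 0 and let the sensor be arbitrary. The map (3) preserves nonnegativity, so h ≥ 0.

Suppose first that z ≥ ω_o. Then T maps (0,z] into itself, so h = H = 0 and E ≥ 1 on that interval. For x > z we have h(x) ≥ 1 and H(x) ≤ rh(x), so E(x) = h(x) − H(x) > 0. Proposition 1 follows in this case.

Now suppose z < ω_o, and fix s ∈ (0,z]. Let Q ≥ 0 be the bounded solution of

$$Q=h\ \text{ on }(0,s],\qquad Q=1+rL(Q\circ T)\ \text{ on }(s,1).$$

Put d_k(u) = θ(T^k u) − θ(u). This is nonincreasing in u by Lemma 1(c), and d_k(s) ≥ 0. For an integer k ≥ 0, call (u,v,k) *admissible* if θ(v) − θ(u) ≤ d_k(s).

**Lemma 4.** Every admissible triple satisfies Q(u) ≥ r^k h(v). If also u > s and k ≥ 1, then Q(u) ≥ r^k h(v) + 1 − r.

*Proof.* Let ε be the supremum of (r^k h(v) − Q(u))⁺ over admissible triples.

If u ≤ s, then v ≤ T^k u, and Q(u) = h(u) ≥ r^k h(T^k u) ≥ r^k h(v).

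Let u > s. Define v̄ by θ(v̄) = θ(u) + d_k(s). Then v̄ ≥ v and v̄ ≥ T^k s, so

$$\theta(Tv)\le\theta(\bar v)+d_1(T^ks)=\theta(u)+d_{k+1}(s).$$

Thus (u,Tv,k+1) is admissible. As long as h(v) = rh(Tv), replace (v,k) by (Tv,k+1). This leaves r^k h(v) unchanged.

If the replacement never stops, then h(v) = 0, while Q(u) ≥ 1. Otherwise we reach an admissible triple (u,v,k′) with k′ ≥ k and h(v) = 1 + rL(h∘T)(v). Couple L(u,·) and L(v,·) by Lemma 1(a), and apply T. By Lemma 1(c), the resulting triple is admissible. Hence

$$r^{k'}h(v)-Q(u)\le r^{k'}-1+r\varepsilon .$$

It follows that ε ≤ rε, so ε = 0. The same inequality gives the second claim. ∎

*Proof of Proposition 1 for ρ > 0 and z < ω_o.* Taking v = u and k = 0 shows that Q ≥ h. For u > s the triple (u,Tu,1) is admissible, so Q(u) ≥ H(u) + 1 − r.

First take s = z. By (3), h − Q ≥ rL((h−Q)∘T) on (z,1), and h = Q elsewhere. This forces h ≥ Q. So h = Q = 1 + LH on (z,1), and E ≥ 1 − r there.

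Next take s < z, and set Ψ(u) = ∫₀ᵘ (Q − h). This function is nondecreasing and vanishes at s. Also Ψ(1) > 0, because Q − h ≥ 1 − r on (s,z].

Let ℓ = −D on [0,z] and ℓ = 0 on [z,1]. Then ℓ′ = h − 1 − LH almost everywhere. By Lemma 1(b), the Lipschitz function Ψ − βK(Ψ∘T) + ℓ has zero derivative almost everywhere on (s,1). Equating its values at s and 1 gives

$$-D(s)=\beta K(\Psi\circ T)(s)+\Psi(1)-\beta\Psi(p_{11})>0 .\qquad∎$$

### D. Proof of Theorems 1–3

By Proposition 1, h satisfies almost everywhere the linear equation

$$g=\beta\rho\,g\circ T\ \text{ on }(0,z],\qquad g=1+\beta\rho\,L(g\circ T)\ \text{ on }(z,1).\tag{7}$$

By contraction and Lemma 1(b), this equation has a unique solution in L^∞, namely

$$g(x)=\sum_{t\ge0}(\beta\rho)^t\Pr(X_t>z\mid X_0=x).$$

Let V(x) = c + ∫₀ˣ h. Then V − βV∘T − D⁺ has zero derivative almost everywhere. Choose c so that this constant function equals m(z). Then V solves (1), and therefore D_{m(z)} = D. By Proposition 1, z is the only zero of D_{m(z)}. In particular, z ↦ m(z) is injective.

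This map is also continuous. Suppose z_n → z ∈ (0,1) and, along a subsequence, m(z_n) → m. The value function is continuous in the subsidy in the supremum norm. Hence V_m is Lipschitz, D_m ≤ 0 on [0,z], and D_m ≥ 0 on [z,1]. Differentiating (1) shows that V_m′ solves (7), so V_m′ = h almost everywhere. Thus 0 = D_m(z) = m(z) − m.

Since 𝔼|z′ − z| ≤ 2z(1−z), we have

$$0\le m(z)-z\le \frac{2r\,z(1-z)}{1-r}.$$

So m(·) is an increasing bijection of (0,1), and the passive set at subsidy m(z) is [0,z].

For m ≤ 0, the always-active policy has an affine value function that solves (1). For m ≥ 1, the same is true of the always-passive policy. In both cases D_m(x) = x − m. This proves Theorems 1 and 2, with W(z) = m(z), W(0) = 0 and W(1) = 1.

Finally,

$$KU(z)-U(z)=\int_0^1H(u)\big[\Pr(z'>u)-\mathbf 1_{\{u<z\}}\big]du .$$

Inserting the series for h gives (2). The absolute value of the bracket integrates to 𝔼|z′ − z| ≤ 1/2, which gives the truncation bound. ∎

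## IV. EXAMPLES

### A. Perfect Sensing

With perfect sensing, L(x,·) is uniform, so h is constant on (z,1). For instance, suppose ρ < 0 and Tp₁₁ ≤ z < p₀₁. Then h = 0 on [p₁₁,z], and the constant equals 1/(1+β(p₀₁−z)). Theorem 3 gives

$$W(z)=\frac{z+\beta(p_{01}-z)}{1+\beta(p_{01}-z)},$$

in agreement with [2, Theorem 3].

### B. A Sensor That Is Too Noisy

The next example shows that (C) cannot be omitted. In particular, the threshold conjecture of [5] needs an additional hypothesis.

**Proposition 2.** Let the sensor report "good" with probability 66/91 in state 1 and 55/91 in state 0. For some 0 < p₁₁ < p₀₁ < 1 and β < 1, the arm is not indexable, and at some subsidy it has no optimal threshold policy.

*Proof.* For fixed β, D_m(x) is continuous in the transition probabilities. It therefore suffices to obtain strict violations when Tx = 1 − x.

Subtract m/(1−β) from all values, and let J be the value of activating. Then

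$$V(x)=\max\{J(x),\ \beta J(1-x),\ 0\}.$$

Fix c > 0, put m = 1 − c(1−β²), and let β ↑ 1. The channel is good in alternate slots, so 0 ≤ V ≤ c. Also V(x) ≥ βV(1−x).

*The limit problem.* Let κ = 6/5, and let x_k have odds κ^k. The two signals move k to k+1 and k−2, and T sends x_k to x_{−k}. Along a subsequence, (1+κ^k)V(x_k) converges to some w_k for every k. These limits satisfy w_{−k} = κ^{−k}w_k and, for k ≥ 0,

$$w_k=\max\{0,A_k,B_k\},\tag{8}$$

$$A_k=-1+\frac{55w_{k+1}+36w_{k-2}}{91},\qquad B_k=-\kappa^k+\frac{66w_{k-1}+25w_{k+2}}{91}.$$

Here A_k and B_k are the limits of (1+κ^k)J(x_k) and (1+κ^k)J(x_{−k}).

Moreover w_k/κ^k → c as k → ∞. To see this, start from x_k and activate in even slots until the belief in those slots falls to 1/2 or below. If the initial state is good, this ever happens with probability at most κ^{−k}. If it is bad, Wald's identity bounds the expected number of activations by 91(k+1)/17. Hence, uniformly for β near 1,

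$$V(x_k)\ge x_kc(1-\kappa^{-k})-(1-x_k)\,91(k+1)/17 .$$

These conditions determine w. Suppose the difference of two solutions, divided by 1+κ^k, had a positive supremum. Take the largest k ≥ 0 that attains it. By (8), the normalized difference at k is at most a weighted average of its values at two indices, one of which exceeds k. This is a contradiction. So the convergence holds along the full limit β ↑ 1.

*Two explicit solutions.* Set w₀ = 0, choose w₁ and w₂ from the table, and determine w₃, w₄, … from w_k = A_k for k ≥ 2.

| | w₁ | w₂ | A₁ | B₁ |
|---|---|---|---|---|
| (i) | 2/165 | 5/3 | 34/3003 | 2/165 |
| (ii) | 5/122 | 17/10 | 5/122 | 3/110 |

The last two columns follow from A₁ = −1 + (55w₂+30w₁)/91 and B₁ = (25w₂−41)/55. In both rows w₁ = max{A₁,B₁}, and A₀ = B₀ = −1 + (55w₁+25w₂)/91 < 0.

The recurrence reads 55(w_{k+1} − w_k) = 91 + 36(w_k − w_{k−2}), so w is increasing for k ≥ 0. Its solution has the form

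$$w_k=c\kappa^k-\tfrac{91}{17}k+c_1+c_2(-6/11)^k ,$$

and nonnegativity forces c > 0. For k ≥ 1, substitution gives

$$w_k-B_k=\kappa^k-\tfrac{16}{17}+c_3(-6/11)^k .$$

Both rows satisfy 0 ≤ w₁ − B₁ ≤ κ − 16/17, so w_k > B_k for all k ≥ 2. Each row therefore solves (8) for its own constant c.

*The reversal.* The value V is nondecreasing in c, and w₁ is larger in row (ii). So row (ii) has the larger c, and hence the smaller subsidy. Take β close to 1.

In row (ii), B₁ < w₁, so the belief x₋₁ = 5/11 is strictly passive.

In row (i), B₁ > max{A₁,0}, so βJ(5/11) > max{J(6/11),0}. Thus 6/11 is strictly passive and V(6/11) = βJ(5/11). The passive value at 5/11 is then β²J(5/11) < J(5/11), so 5/11 is strictly active.

The belief 5/11 leaves the passive set as the subsidy rises, and the optimal policy in row (i) is not a threshold policy. ∎

## V. CONCLUSION

Threshold optimality and indexability hold for every Gilbert–Elliott channel and every discount factor below one when both sensing errors are at most 1/10, even with erasures. In that range, Whittle's index is the series (2). Some condition on the sensor is necessary under negative correlation. We leave open the largest admissible error level, and whether every symmetric sensor is admissible.
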